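# Benefits of repetition in neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stack $k$ copies of any ReLU network computing a map $f:[0,1]\to[0,1]$. The smallest ReLU network computing the resulting function has $O(1)$, $\Theta(\log k)$, $\Theta(\log^2 k)$, or $\Theta(k)$ nodes. All four rates occur, and there are no others. The linear rate holds exactly when $f$ is chaotic, as is the triangle map behind the standard depth separation; every other stack can be compressed exponentially, with no error. The rate $\log^2 k$ holds exactly when the periods of $f$ are the powers of two, and it persists under a small constant error. Moreover, for every $f$ and at every depth, the lower bound obtained by counting pieces is tight up to a constant in the exponent. Both conclusions fail once the repeated map has two coordinates.

## 1 Setting and main results

A ReLU network is arranged in layers. Each node computes $v\mapsto\sigma(\langle a,v\rangle+b)$, where $\sigma(z):=\max\{0,z\}$ and $v$ is the output of the previous layer. The network returns an affine function of its last layer; this step counts as neither a node nor a layer. Weights are arbitrary reals. On $[0,1]$, these networks compute exactly the *piecewise affine* functions, which here are always continuous with finitely many pieces.

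A network computing $f:[0,1]\to[0,1]$ can be stacked: $k$ copies compute the iterate $f^k$ with $O(k)$ nodes and $O(1)$ distinct parameters. The depth separation of Telgarsky (2016) uses such a stack, built from the triangle $\Delta(x):=\min\{2x,2-2x\}$. Since $\Delta^k$ has $2^k$ pieces and each node at most doubles the number of pieces, that stack cannot be shrunk by more than a constant factor.

This paper asks how far the stack can be shrunk when $f$ is arbitrary. There turn out to be only four answers.

### 1.1 Main result

Let $N(g)$ be the number of affine pieces of $g$, and let $S(g)$ be the least number of nodes in a ReLU network computing $g$ on $[0,1]$. A point $x$ has *period* $p$ if $p$ is the least positive integer with $f^p(x)=x$. Logarithms are base two, and constants may depend on $f$ unless stated otherwise.

**Theorem 1.1.** *Let a piecewise affine $f:[0,1]\to[0,1]$ be given. Exactly one of the following holds.*

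1. *Some period of $f$ is not a power of two, and $S(f^k)=\Theta(k)$.*
2. *The set of periods of $f$ is $\{1,2,4,8,\dots\}$, and $S(f^k)=\Theta(\log^2k)$.*
3. *The set of periods is finite, $N(f^k)$ is unbounded, and $S(f^k)=\Theta(\log k)$.*
4. *The set of periods is finite, $N(f^k)$ is bounded, and $S(f^k)=O(1)$.*

*In cases 1 and 2 there is an $\epsilon>0$, independent of $k$, such that the lower bound holds for every network within uniform distance $\epsilon$ of $f^k$.*

All four cases are obtained by clipping the triangle, meaning $f=\min\{\Delta,h\}$ (see Section 4.2).

| height $h$ | $2/3$ | $4/5$ | $h_*\approx0.8249$ | $1$ |
|---|---|---|---|---|
| $S(f^k)$ | $O(1)$ | $\Theta(\log k)$ | $\Theta(\log^2k)$ | $\Theta(k)$ |

Case 1 is the chaotic case, meaning $f$ has positive topological entropy, and its lower bound is essentially due to Chatziafratis et al. (2020a). The contribution here is the remaining cases. The closest earlier result is by Sanford and Chatziafratis (2022). For unimodal maps with finitely many periods, they approximate $f^k$ to error $\epsilon$ with one hidden layer of $\mathrm{poly}(k)/\epsilon$ nodes. Theorem 1.1 covers every piecewise affine map without chaos, and gives exact networks of optimal, polylogarithmic size. Section 6 discusses further related work.

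The upper bounds rest on a description of orbits. Without chaos, an orbit of length $k$ consists of $O(\log k)$ phases, each of which repeats a single affine map. These maps come from one short list shared by all starting points, and a binary search skips each phase with $O(\log k)$ nodes.

### 1.2 Companion results

Counting pieces is the basic tool for univariate depth separations. For repeated layers, the next result shows that no other tool can do much better. Let $S_l(g)$ be the least number of nodes among networks computing $g$ in at most $l$ layers.

**Theorem 1.2.** *For every piecewise affine $f:[0,1]\to[0,1]$ there is a constant $C$ so that, for all $k,l\ge1$,*
$$
l\big(N(f^k)^{1/l}-1\big)\;\le\;S_l(f^k)\;\le\;l\big(N(f^k)^{C/l}-1\big).
$$
*Moreover, $\log N(f^k)$ has the order given for $S(f^k)$ in Theorem 1.1.*

For instance, in case 2 the depth needed to achieve $\mathrm{poly}(k)$ nodes is $\Theta(\log k)$.

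Both theorems depend on the copies passing a single real number to one another. Given $F:[0,1]^2\to[0,1]^2$ and $c\in[0,1]$, let $F_{k,c}(x)$ be the first coordinate of $F^k(x,c)$.

**Theorem 1.3.** *Each of the following holds for some map $F:[0,1]^2\to[0,1]^2$ computed by a ReLU network.*

1. *For every sequence $r(k)$ with $r(0)=0$ and increments in $\{0,1\}$, there is a $c$ with $r(k)\le S(F_{k,c})\le 2r(k)$ for all $k$.*
2. *There is a $c$ with $N(F_{k,c})\le3k+1$ and $S(F_{k,c})=\Omega(k^{1/3})$.*

## 2 Pieces, sweeps, and horseshoes

A *piece* of $g$ is a maximal subinterval of its domain on which $g$ is affine, and a *breakpoint* is a point shared by two pieces. Two simple facts are used often: $N(g'\circ g)\le N(g')N(g)$, and $g$ changes sign at most $N(g)$ times. Throughout, $B$ is the set of breakpoints of $f$.

**Lemma 2.1** (cf. Telgarsky, 2016; Serra et al., 2018). *A network with $m$ nodes in at most $l$ layers has at most $\min\{2^m,(1+m/l)^l\}$ pieces. Conversely, $S_1(g)\le N(g)$.*

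*Proof.* On an interval where all earlier nodes are affine, a layer with $m_i$ nodes creates at most $m_i$ breakpoints. So there are at most $\prod_i(1+m_i)$ pieces, and the two bounds follow from $1+m_i\le2^{m_i}$ and the AM–GM inequality. Conversely, $g-g(0)$ is a linear combination of the functions $\sigma(x-b)$, where $b$ ranges over the left endpoints of the pieces. ∎

Approximation bounds require oscillations of a definite height. Let $J$ be a compact interval of positive length. A *sweep of $J$ by $g$* is a compact interval whose endpoints $g$ sends to the two endpoints of $J$, and whose interior $g$ sends into the interior of $J$. Distinct sweeps have disjoint interiors. Let $\mathrm{Sw}(g;I,J)$ count the sweeps contained in a compact interval $I$, and omit $I$ when it is $[0,1]$.

**Lemma 2.2.** *Let $g,g',\psi$ be piecewise affine.*

1. *If $g(I)\supseteq J$, then $\mathrm{Sw}(g;I,J)\ge1$.*
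2. *If the intervals $K_i$ have disjoint interiors, then $\mathrm{Sw}(g'\circ g;I,J)\ge\sum_i\mathrm{Sw}(g;I,K_i)\,\mathrm{Sw}(g';K_i,J)$.*
3. *If $\|g-\psi\|_\infty<|J|/2$, then $N(\psi)\ge\mathrm{Sw}(g;J)$.*

*Proof.* For the first claim, take a shortest subinterval of $I$ whose endpoints map to those of $J$.

For the second, let $U\subseteq I$ be a sweep of $K_i$ by $g$, and let $V\subseteq K_i$ be a sweep of $J$ by $g'$. Then $U$ contains a sweep of $V$ by $g$, which is a sweep of $J$ by $g'\circ g$. Different triples $(i,U,V)$ give different sweeps.

For the third, $s$ sweeps provide $s+1$ increasing points at which $g$ alternates between the endpoints of $J$. At these points $\psi$ lies alternately above and below the midpoint of $J$. ∎

A *horseshoe* for $f$ is a pair of compact intervals $I_0,I_1$, of positive length and with disjoint interiors, each of which is mapped over $I_0\cup I_1$ by some iterate of $f$. Multiplying the two exponents gives a single iterate $f^a$ that works for both. In this situation $f^a$ has points of every period (Block and Coppel, 1992, Chapter II). Hence $f$ has infinitely many periods, not all of them powers of two.

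**Lemma 2.3.** *If $f$ has a horseshoe, then for each $k$ there is an interval $J$ with $|J|=\Omega(1)$ and $\mathrm{Sw}(f^k;J)\ge2^{\Omega(k)}$.*

*Proof.* Write $k=aj+r$ with $0\le r<a$. Induction with Lemma 2.2 gives $\mathrm{Sw}(f^{aj};I_0)\ge2^j$. Therefore $f^k$ sweeps $J:=f^r(I_0)$ at least $2^j$ times. There are only $a$ possible intervals $J$, and each has positive length because $f^a(I_0)$ does. ∎

## 3 Compressing repeated layers

This section proves the upper bounds, in three steps.

1. Without a horseshoe, an orbit moves in a simple way until it falls into a cycle of intervals of twice the current period.
2. Such orbits can be followed by one short list of conditional affine maps.
3. A short list of this kind gives a small ReLU network.

### 3.1 No horseshoe, simple orbits

Call a finite or infinite orbit segment $x_0,x_1,\dots$ of a map $g$ *nested* if
$$
\operatorname{sgn}(x_j-x_i)=\operatorname{sgn}(x_{i+1}-x_i)\qquad\text{for all } i<j .
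$$
In words, once the orbit steps away from a point, it stays on that side of the point.

**Lemma 3.1.** *Let $g$ be a continuous map of a compact interval to itself, with no horseshoe. If $x_0,\dots,x_s$ is not nested, then some $x_i$ with $i\le s-2$ lies in a compact interval $K$, possibly a point, such that $g^2(K)\subseteq K$ and $K$ contains no fixed point of $g$.*

The proof uses only the intermediate value theorem and compactness, and appears in Appendix A.1. The next lemma shows that nested segments are easy to follow two steps at a time. Its bound does not depend on the slopes of $g$.

**Lemma 3.2.** *Let $g$ map an interval to itself and have at most $P$ pieces. The even-indexed terms of a nested segment split into at most $4P^2+4$ consecutive monotone subsequences.*

*Proof.* Label the index $i$ with U if $x_{i+1}>x_i$, and with D if $x_{i+1}<x_i$. The unlabelled terms form a constant tail. By nestedness, the terms labelled U increase with $i$, and those labelled D decrease.

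If the pattern UUD starts at index $i$, then $g^2-g$ is positive at $x_i$ and negative at $x_{i+1}$. Different occurrences give disjoint intervals $(x_i,x_{i+1})$. Since $g^2-g$ has at most $P^2$ pieces, UUD occurs at most $P^2$ times. The same holds for DDU.

Between two occurrences of DUU there is one of UUD, so DUU occurs at most $P^2+1$ times. The same holds for UDD. Hence the labels of $i$ and $i+2$ differ for at most $4P^2+2$ indices $i$. Cut the even-indexed terms at these places and before the tail. ∎

Lemma 3.1 will be applied in turn to $f,f^2,f^4,\dots$. A *$0$-trap* is a compact interval $K$ with $f(K)\subseteq K$. An *$(n+1)$-trap* is a compact interval $K$, contained in an $n$-trap, such that $f^{2^{n+1}}(K)\subseteq K$ and $K$ contains no fixed point of $f^{2^n}$. Traps may be single points.

By induction, the union of two intersecting $n$-traps is an $n$-trap. Lying in a common $n$-trap is therefore an equivalence relation on the union of all $n$-traps. Its classes are disjoint intervals, not necessarily closed, called *$n$-cells*. The only $0$-cell is $[0,1]$, and each $(n+1)$-cell lies in an $n$-cell.

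**Lemma 3.3.**

1. *The $n$-cells are arranged in cycles of exactly $2^n$ cells, each mapped by $f$ into the next. Every $n$-cell contains a point of period $2^n$.*
2. *Call a cycle, and each cell in it, **live** if one of its cells meets $B$. For each $n$ there are at most $|B|$ live cycles. On any $n$-cell, $f^{2^n}$ has at most $P:=2^{|B|}$ pieces, and it is affine if the cell is not live.*
3. *If $f$ has no horseshoe, then every periodic point has period $2^n$ for some $n$, and lies in an $n$-cell.*

*Proof.* (1) The image of a trap under $f$ is a trap of the same level, by induction. The only point to check is that a fixed point $z\in f(K)$ of $f^{2^n}$ would give another one, $f^{2^{n+1}-1}(z)$, inside the $(n+1)$-trap $K$. Thus $f$ maps $n$-cells into $n$-cells, and $f^{2^n}$ maps each into itself.

Inductively, the cycle of an $(n+1)$-cell has length $2^n$ or $2^{n+1}$. Suppose the length is $2^n$, and put $g:=f^{2^n}$. Then some $(n+1)$-trap $K$ contains both a point and its image under $g$. The nonempty compact interval $K\cap g(K)$ is mapped into itself by $g$, so it contains a fixed point of $g$, a contradiction. Finally, every $n$-trap contains a fixed point of $f^{2^n}$, whose period must be $2^n$.

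(2) The $n$-cells are disjoint, which gives the first claim. If the cells of a cycle contain $b_1,b_2,\dots$ breakpoints, then the composition around the cycle has at most $\prod_i(1+b_i)\le2^{|B|}$ pieces.

(3) Suppose a periodic point $x$ lies in an $n$-trap and is not fixed by $g:=f^{2^n}$. Its $g$-orbit returns to $x$, so it is not nested. By Lemma 3.1 some point of this orbit lies in an $(n+1)$-trap, and hence so does $x$. By part 1 the period of $x$ is then divisible by $2^{n+1}$. The process therefore stops at some $n$, and the period is $2^n$. ∎

### 3.2 Simple orbits, few jumps

A *jump* is a pair $(I,t)$, where $t\ge1$ and $I$ is an interval on which $f^t$ is affine. It acts on a position $x$ and a clock $T$ by the rule
$$
\text{if } x\in I \text{ and } T\ge t,\quad\text{replace }(x,T)\text{ by }(f^t(x),\,T-t).
$$
No jump changes the value $f^T(x)$. A list of jumps is *complete for $k$* if executing it once, in order, brings the clock to zero from every initial state $(x,k)$. The final position is then $f^k(x)$.

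**Lemma 3.4.** *Suppose $f$ has no horseshoe. Set $L:=\lfloor\log k\rfloor$, and let $\nu$ be the number of periods of $f$ that are at most $k$. There is a complete list of at most $C\nu(L+1)$ jumps, where $C$ depends only on $|B|$.*

*Proof.* If $B$ is empty then one jump suffices, so assume the $0$-cell is live.

Choose one *base* cell in each live cycle, level by level. The $0$-cell is a base. A live cycle of $(n+1)$-cells lies within a live cycle of $n$-cells, and exactly two of its cells lie in the base of that cycle. These two are exchanged by $f^{2^n}$. Declare one a base and call the other its *twin*.

*The list for one cell.* Fix a base $n$-cell $D$, and put $g:=f^{2^n}$ and $G:=g^2$ on $D$. For a piece $I$ of $G$, define
$$
I_i:=\{x\in D: G^r(x)\in I\text{ for all }0\le r<2^i\}.
$$
If $A$ is the affine map agreeing with $G$ on $I$, then $I_i=\bigcap_{r<2^i}A^{-r}(I)$. So $I_i$ is an interval on which $G^{2^i}$ is affine.

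The *run* of $I$ is the list of jumps $(I_i,2^{n+1+i})$ for $i=L,L-1,\dots,0$. Let $e$ be the smaller of $\lfloor T/2^{n+1}\rfloor$ and the first time the $G$-orbit of $x$ is outside $I$. Jump $i$ fires exactly when $e\ge2^i$, and then lowers $e$ by $2^i$. Since $e<2^{L+1}$, the run applies $G$ until the position leaves $I$ or the clock is below $2^{n+1}$.

A *pass* consists of the runs of all pieces of $G$, of which there are at most $P^2$. The list for $D$ consists of $\rho:=(4P^2+4)P^2+1$ passes, followed by the jumps $(I,2^n)$, where $I$ ranges over the pieces of $g$ on the twin $(n+1)$-cells inside $D$. This list ignores positions outside $D$ and keeps positions in $D$ inside $D$.

*Claim: if $x\in D$, then after this list either $T<2^{n+1}$ or the position lies in a base $(n+1)$-cell.*

Let $x_0,x_1,\dots$ be the $g$-orbit of $x$, and let $s\le\infty$ be the first index at which it lies in an $(n+1)$-cell. Lemma 3.1, applied within an $n$-trap containing $x$, shows that the orbit is nested up to index $s$.

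Call a sequence of consecutive even-indexed terms a *stretch* if it lies in one piece of $G$. A monotone sequence splits into at most $P^2$ stretches. By Lemma 3.2, the even-indexed terms before index $s$ therefore form at most $\rho-1$ stretches. The even-indexed terms from index $s$ onward all lie in a single $(n+1)$-cell. If that cell is not live, then $G$ is affine on it, and these terms form one further stretch.

Unless the clock drops below $2^{n+1}$, each pass carries the position beyond the stretch in which the pass began. Indeed, either this happens before the run of that stretch's piece, or that run achieves it. So after $\rho$ passes, either $T<2^{n+1}$ or the position is in a live $(n+1)$-cell. Such a cell is a base or a twin, and the last jumps move a position in a twin to its base. This proves the claim.

*The full list.* The *ascent* concatenates the lists of all base $n$-cells, for $n=0,1,\dots,L$ in order. It is followed by the *descent*: for $n=L,\dots,0$, list the jumps $(I,2^n)$, where $I$ ranges over the pieces of $f^{2^n}$ on all base $n$-cells.

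By the claim, the ascent moves the position into base cells of increasing level until, at some level $n\le L$, it lies in a base $n$-cell with $T<2^{n+1}$. No jump of a higher level can then fire, in the ascent or the descent. At level $n$ of the descent, exactly one jump fires if $T\ge2^n$, and none otherwise. Now $T<2^n$, and the position is still in its base $n$-cell, which lies in a base $(n-1)$-cell if $n\ge1$. Repeating this argument down to level $0$ gives $T=0$.

By Lemma 3.3, cells exist at only $\nu$ of the levels $0,\dots,L$, and each level has at most $|B|$ bases. Each base contributes $O(L+1)$ jumps, with a constant depending only on $|B|$. ∎

### 3.3 Few jumps, few nodes

Jumps are discontinuous, while ReLU nodes are continuous. Replacing each test by a steep ramp gives a network that is correct except near finitely many inputs. Because $f^k$ itself is continuous, a few shifted copies of this network determine the missing values. The details are in Appendix A.1.

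**Lemma 3.5.** *There is an absolute constant $c$ with the following property. If some list of $s$ jumps is complete for $k$, then for every integer $1\le\lambda\le s$, the function $f^k$ is computed by a ReLU network with at most $c\lambda$ layers and at most $\lambda2^{cs/\lambda}$ nodes. In particular, $S(f^k)=O(s)$.*

## 4 Matching lower bounds

### 4.1 Long periods, many sweeps

Suppose $f$ has no horseshoe, and let $O$ be a periodic orbit of period $2^n$. By Lemma 3.3, it has one point in each cell of a cycle of $n$-cells. For $j\le n$, a *$j$-block* is a nonempty intersection of $O$ with a $j$-cell. When $j<n$, a $j$-block consists of two $(j+1)$-blocks, its *halves*. They lie side by side and are exchanged by $f^{2^j}$. The closed interval between them is the *gap* of the block.

**Lemma 4.1.** *If $\Gamma$ is the gap of an $m$-block, then $\mathrm{Sw}(f^k;\Gamma)\ge\binom{\lfloor k/2^m\rfloor}{m}$.*

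*Proof.* Let $O=A_0\supset A_1\supset\dots\supset A_m$ be the blocks leading to the given one. Their gaps $\Gamma_0,\dots,\Gamma_m=\Gamma$ have disjoint interiors. Since $f^{2^j}$ exchanges the halves of $A_j$, it maps $\Gamma_j$ over itself.

Let $j<m$. One endpoint of $\Gamma_j$ lies in the half of $A_{j+1}$ nearer to $\Gamma_j$, and $f^{2^{j+1}}$ sends it to the farther half. The other endpoint stays in $A_j\setminus A_{j+1}$. Therefore $f^{2^{j+1}}(\Gamma_j)\supseteq\Gamma_j\cup\Gamma_{j+1}$. Iterating, with $q:=2^m$,
$$
f^q(\Gamma_j)\supseteq\Gamma_j\cup\Gamma_{j+1}\quad(j<m),\qquad f^q(\Gamma_m)\supseteq\Gamma_m .
$$
Lemma 2.2 and Pascal's rule now give $\mathrm{Sw}(f^{eq};\Gamma_j,\Gamma)\ge\binom e{m-j}$, by induction on $e\ge0$. To finish, take $e=\lfloor k/q\rfloor$ and use $f^{k-eq}(\Gamma_0)\supseteq\Gamma_0$. ∎

This already gives the exact lower bound in case 2 of Theorem 1.1. For constant error, the swept interval must not shrink as $m$ grows. The next lemma ensures this, using the following theorem of Jiménez López and Snoha (1997); see also Martens and Tresser (1996).

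> If a continuous piecewise affine map of a compact interval to itself has no constant piece, then its set of periods is not $\{1,2,4,8,\dots\}$.

**Lemma 4.2.** *Suppose the set of periods of $f$ is $\{1,2,4,8,\dots\}$. There is a $\delta>0$ such that, for all large $m$, some orbit of period $2^{m+2}$ has an $m$-block whose convex hull $H$ satisfies $|f^t(H)|\ge\delta$ for some $0\le t\le2^{m+2}$.*

*Proof.* The map $f$ has no horseshoe, and cells exist at every level. Call a cell *deep* if it contains cells of every higher level. If one cell of a cycle is deep, then all are. An $n$-cell containing an $(n+2)$-cell is live, because $f^{2^n}$ has a point of period four there and so is not affine. Since there are finitely many live $n$-cells, some $n$-cell is deep.

Call $b\in B$ *collapsing* if some iterate of $f$ is constant near $b$. Choose $\delta$ smaller than the length of every constant piece of $f$, and so small that for every collapsing $b$ some iterate is constant on $(b-\delta,b+\delta)$. Iterates of $f$ are injective on periodic points. So each constant piece, and each of these neighborhoods, contains at most one periodic point. For large $m$, every orbit of period $2^{m+2}$ avoids all of them.

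Take such an orbit $O$ through a deep $(m+2)$-cell, and let $H$ be the hull of one of its $m$-blocks, which has four points. The $(m+2)$-cell $D$ containing the second of these points is deep. It contains neither the first nor the third, so $D\subseteq H$.

Suppose that $H_t:=f^t(H)$ is shorter than $\delta$ for every $t\le2^{m+2}$. Each $H_t$ meets $O$, so it contains no collapsing breakpoint.

Now suppose some $H_t$ meets the interior of a constant piece. It is too short to contain that piece, so one of its endpoints $y$ lies in the interior. Every endpoint of $H_{i+1}$ is the image of an endpoint of $H_i$ or of a breakpoint in $H_i$. Hence $y$ is a forward image of an endpoint of $H$, or of a breakpoint $b\in H_i$ with $i<t$. The first option puts a point of $O$ in a constant piece, and the second makes $b$ collapsing. Both are impossible.

It follows that $f^{2^{m+2}}$ has no constant piece on $H$. But this map sends the closure of $D$ into itself, and since $D$ is deep, its periods there are exactly the powers of two. This contradicts the quoted theorem. ∎

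The last ingredient rules out rates strictly between $1$ and $\log k$. Its proof, in Appendix A.2, must allow for breakpoints that cancel under composition.

**Lemma 4.3.** *If $f$ has finitely many periods, then $N(f^k)$ is either bounded or $\Omega(k)$.*

### 4.2 Proofs of Theorems 1.1 and 1.2

*Proof of Theorem 1.1.* If $f$ has a horseshoe, then it has infinitely many periods, not all powers of two. Otherwise, Lemma 3.3 shows that its periods form an initial segment of $1,2,4,\dots$. The four cases are thus exclusive and exhaustive.

In case 1, the stack itself has $O(k)$ nodes. The lower bound, with or without error, follows from Lemmas 2.1–2.3.

In case 2, Lemmas 3.4 and 3.5 give $S(f^k)=O(\log^2k)$. For the lower bound, apply Lemma 4.2 with $m:=\lfloor\frac12\log k\rfloor$. The hull $H$ is a union of three gaps, so one of them, $\Gamma$, has an image $J:=f^t(\Gamma)$ of length at least $\delta/3$. Here $\Gamma$ is the gap of an $m'$-block with $m'\in\{m,m+1\}$, and $t\le4\sqrt k$. By Lemmas 2.2 and 4.1, for large $k$,
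$$
\mathrm{Sw}(f^k;J)\ \ge\ \mathrm{Sw}(f^{k-t};\Gamma)\ \ge\ \binom{\lfloor(k-t)/2^{m'}\rfloor}{m'}\ \ge\ \Big(\frac{\sqrt k}{3m'}\Big)^{m'}=\ 2^{(1/4-o(1))\log^2k}.
$$
Every network within distance $\delta/7$ of $f^k$ has at least this many pieces. By Lemma 2.1, it has at least $(1/4-o(1))\log^2k$ nodes.

In case 3 the number $\nu$ in Lemma 3.4 is bounded, so $S(f^k)=O(\log k)$. Lemmas 4.3 and 2.1 give the lower bound. Case 4 follows from $S(f^k)\le N(f^k)$. ∎

*Proof of Theorem 1.2.* The lower bound is Lemma 2.1. Put $r:=\log N(f^k)$. Each lower bound in the preceding proof was a lower bound on $r$, and $r\le S(f^k)$, which gives the last claim.

For the upper bound, an affine $f^k$ needs no nodes, so assume $r\ge1$. Since $l(2^{Cr/l}-1)\ge Cr\ln2$, any network with at most $l$ layers and $O(r)$ nodes is small enough. In case 4, the bound $S_1(f^k)\le N(f^k)$ provides one.

In the other cases, the conclusion of Lemma 3.5 holds with some $s=O(r)$ and a constant $c$ depending on $f$. In cases 2 and 3 this follows from Lemma 3.4. In case 1, take $s=k$, split $f^k$ into $\lambda$ iterates of length at most $\lceil k/\lambda\rceil$, and compute each in one layer. There are now three ranges of $l$.

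- If $l<c$, use one layer with $2^r$ nodes.
- If $l\ge cs$, take $\lambda=s$, which uses $O(r)$ nodes.
- Otherwise take $\lambda=\lfloor l/c\rfloor$, which uses $l\,2^{O(r/l)}$ nodes. Here $r/l=\Omega(1)$.

In each range, the count is at most $l(2^{Cr/l}-1)$ for a large enough $C$. ∎

It remains to check the table for $f=\min\{\Delta,h\}$.

- If $h=2/3$, then $f^k(x)=\min\{2^kx,\,2^k(1-x),\,2/3\}$.
- If $h=4/5$, every nonzero periodic point lies in the invariant interval $[2/5,4/5]$. There $f$ is monotone, so all periods are at most two. Also, $f^k$ takes the value $2/3$ with nonzero slope at $2^{1-j}/3$ for each $0\le j\le k$, so $N(f^k)>k$.
- The height $h_*$, at which the periods are exactly the powers of two, is the standard example completing Sharkovsky's theorem (Alsedà et al., 2000; Burns and Hasselblatt, 2011).
- If $h=1$, the two halves of $[0,1]$ form a horseshoe.

## 5 Limitations in two dimensions

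A second coordinate can store an infinite sequence of instructions.

*Proof of Theorem 1.3.* Let $f_0,f_1$ be piecewise affine maps of $[0,1]$ to itself. On $[0,1/3]$ set $\beta(c):=0$ and $\tau(c):=3c$. On $[2/3,1]$ set $\beta(c):=1$ and $\tau(c):=3c-2$. Interpolate linearly in between, and define
$$
F(x,c):=\Big(\max\{0,\ f_0(x)-\beta(c),\ f_1(x)-1+\beta(c)\},\ \tau(c)\Big).
$$
For any bits $w_1,w_2,\dots$, the choice $c=\sum_i2w_i3^{-i}$ gives $F_{k,c}=f_{w_k}\circ\dots\circ f_{w_1}$.

For part 1, let $f_0$ be the identity, $f_1:=\Delta$, and $w_i:=r(i)-r(i-1)$. Then $F_{k,c}=\Delta^{r(k)}$, and Lemma 2.1 applies.

For part 2, let $f_0$ interpolate $(0,0)$, $(\frac14,\frac12)$, $(\frac12,\frac34)$, $(1,1)$. Let $f_1$ interpolate these points together with $(\frac38,\frac{11}{16})$. Both are increasing bijections with at most three breakpoints, so $N(F_{k,c})\le3k+1$. For $1\le j\le k$, the input $z_j:=3\cdot2^{-j-2}$ reaches $3/8$ after $j-1$ steps, and therefore
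$$
F_{k,c}(z_j)=1-2^{j-k}\Big(\frac38-\frac{w_j}{16}\Big).
$$
Thus $w_j=\mathbf 1[F_{k,c}(z_j)\ge\theta_j]$, where $\theta_j:=1-\frac{11}{32}2^{j-k}$.

Every network $\psi$ with at most $m$ nodes is a parameter setting of one fixed graph, in which each node sees the input and all earlier nodes. A ReLU graph with $W$ parameters and $U$ nodes has VC dimension $O(WU)$ (Bartlett et al., 2019). So the classifiers $(z,\theta)\mapsto\mathbf 1[\psi(z)\ge\theta]$ have VC dimension $O(m^3)$.

When $m$ is a small enough multiple of $k^{1/3}$, Sauer's lemma shows that these classifiers realize at most $2^{k/2}$ labellings of the $k$ points $(z_j,\theta_j)$. For uniformly random bits, $S(F_{k,c})\le m$ then has probability at most $2^{-k/2}$. By the Borel–Cantelli lemma, almost surely this occurs for only finitely many $k$. ∎

## 6 Bibliographic notes and open problems

The connection between the construction of Telgarsky (2016) and the periods of interval maps is due to Chatziafratis et al. (2020a). Their exponential lower bounds were sharpened by Chatziafratis et al. (2020b) and expressed through topological entropy by Bu et al. (2020). Sanford and Chatziafratis (2022) obtained absolute constant errors for symmetric concave unimodal maps, and described the transition from polynomially to exponentially many oscillations. These works compare the stack with shallow networks, which are allowed to be larger than it. The question here is when some network is smaller.

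The dynamical ideas in Section 3.1 are classical. Positive entropy, horseshoes, and periods other than powers of two are equivalent, and maps of zero entropy are organized by nested cycles of intervals; see Block and Coppel (1992) and Alsedà et al. (2000). Lemmas 3.1 and 3.3 are versions of this theory, proved here in a form that treats all orbits and all levels with the same constants. For unimodal maps at the limit of period doubling, the itineraries and their growth were studied as formal languages by Crutchfield and Young (1990) and Moore and Lakdawala (2000). The preimage count in Lemma 4.3 is in the spirit of Milnor and Thurston (1988). The use of medians of shifted copies in Lemma 3.5 adapts a device from the approximation theory of Lu et al. (2021).

Three questions remain. First, the constant in Lemma 3.4 is exponential in the number of pieces of $f$, and it is not clear whether a polynomial suffices. Second, no bound is claimed on the weights of the compressed networks, which must be large whenever $f^k$ is steep; the tradeoff between size and weight is open. Third, semi-algebraic gates such as indicators and decision trees give discontinuous maps, to which Lemma 3.1 does not apply. Which rates occur when those are repeated?

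## References

L. Alsedà, J. Llibre, and M. Misiurewicz. *Combinatorial Dynamics and Entropy in Dimension One*. World Scientific, second edition, 2000.

P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 20(63), 2019.

L. S. Block and W. A. Coppel. *Dynamics in One Dimension*. Lecture Notes in Mathematics 1513, Springer, 1992.

K. Bu, Y. Zhang, and Q. Luo. Depth-width trade-offs for neural networks via topological entropy. arXiv:2010.07587, 2020.

K. Burns and B. Hasselblatt. The Sharkovsky theorem: a natural direct proof. *Amer. Math. Monthly*, 118, 2011.

V. Chatziafratis, S. G. Nagarajan, I. Panageas, and X. Wang. Depth-width trade-offs for ReLU networks via Sharkovsky's theorem. *ICLR*, 2020a. arXiv:1912.04378.

V. Chatziafratis, S. G. Nagarajan, and I. Panageas. Better depth-width trade-offs for neural networks through the lens of dynamical systems. *ICML*, 2020b. arXiv:2003.00777.

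J. P. Crutchfield and K. Young. Computation at the onset of chaos. In *Complexity, Entropy, and the Physics of Information*, Addison-Wesley, 1990.

V. Jiménez López and Ľ. Snoha. There are no piecewise linear maps of type $2^\infty$. *Trans. Amer. Math. Soc.*, 349, 1997.

J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.*, 53, 2021.

M. Martens and C. Tresser. Forcing of periodic orbits for interval maps and renormalization of piecewise affine maps. *Proc. Amer. Math. Soc.*, 124, 1996.

J. Milnor and W. Thurston. On iterated maps of the interval. In *Dynamical Systems*, Lecture Notes in Mathematics 1342, Springer, 1988.

C. Moore and P. Lakdawala. Queues, stacks, and transcendentality at the transition to chaos. *Physica D*, 135, 2000.

C. Sanford and V. Chatziafratis. Expressivity of neural networks via chaotic itineraries beyond Sharkovsky's theorem. *AISTATS*, 2022. arXiv:2110.10295.

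T. Serra, C. Tjandraatmadja, and S. Ramalingam. Bounding and counting linear regions of deep neural networks. *ICML*, 2018.

M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016. arXiv:1602.04485.

## A Deferred proofs

### A.1 Deferred proofs from Section 3

The first proof reduces a failure of nestedness to three consecutive terms, and then builds the interval $K$ from them.

*Proof of Lemma 3.1.* Choose a pair $i<j$ violating nestedness, with $j-i$ minimal. Then $j-i\ge2$ and $x_i$ is not fixed. By symmetry, assume $x_j\le x_i<x_{i+1}$. For $i<r<j$, minimality applied to $(i,r)$ gives $x_r>x_i\ge x_j$. Minimality applied to $(r,j)$ then gives $x_{r+1}<x_r$. Hence
$$
x_j\le x_i<x_{j-1}<\dots<x_{i+1},
$$
and $g$ has a fixed point $z\in(x_i,x_{j-1})$.

If $j-i\ge3$, then $g$ maps both $[z,x_{j-1}]$ and $[x_{j-1},x_{j-2}]$ over $[x_i,z]$. It maps $[x_i,z]$ over $[z,x_{i+1}]$, which contains both of them. This is a horseshoe, so $j=i+2$.

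Write $u:=x_i$ and $G:=g^2$, so that $G(u)\le u<z<g(u)$. If $G(u)=u$, take $K:=\{u\}$. Otherwise, let $p$ be the least fixed point of $G$ in $(u,z]$, so that $G(y)<y$ on $[u,p)$. Set
$$
I_0:=[G(u),u],\qquad I_1:=[u,p],\qquad W:=\bigcup_{r\ge0}G^r(I_0).
$$
Consecutive images of $I_0$ intersect, so $W$ is an interval, and $W=I_0\cup G(W)$. Its closure $K=[a,c]$ contains $u$ and satisfies $G(K)\subseteq K$. It remains to show that $g$ has no fixed point in $K$. The following observation is used twice.

(∗) *For every $y\in[u,p)$ and every compact interval $V\subseteq W$, some iterate of $G$ maps $[y,p]$ over $V\cup I_1$.*

Indeed, the $G$-orbit of $y$ decreases until it passes below $u$, so some image of $[y,p]$ contains $I_1$. Since $G(I_1)\supseteq I_0\cup I_1$, the images of $I_1$ increase, and their union contains $W$.

*Step 1: $W$ lies strictly to the left of $p$.* Otherwise, take the least $r$ with $p\in G^r(I_0)$, so $r\ge1$. The earlier images of $I_0$ lie to the left of $p$, and one of them contains $G^r(u)$. So $G^r(I_0)$ contains $[y,p]$ for some $y\in[u,p)$. By (∗), $I_0$ and $I_1$ form a horseshoe.

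*Step 2: $c<p$.* Suppose $c=p$, so that $W\supseteq(a,p)$. If $a\in W$, then $G(a)<p$ by Step 1. If $a\notin W$, then $W=I_0\cup G(W)$ implies $a=G(y)$ for some $y\in K$. This $y$ is neither in $W$ nor equal to $p$, so $y=a$, and again $G(a)<p$. Thus $G<p$ on all of $[a,u]$, and
$$
c':=\max\big\{u,\ \max G([a,u])\big\}<p .
$$
Since $G(y)<y$ on $[u,p)$, the interval $[a,c']$ is mapped into itself by $G$. It contains $I_0$ and hence $W$, contradicting $c=p$.

*Step 3: $g$ has no fixed point in $K$.* There is none in $[u,c]$, since $G(y)<y$ there. If $z'\in[a,u)$ were fixed, then $g(y)=u$ for some $y\in(z',u)$. The interval $[y,u]$ lies in $W$, and $g([y,u])\supseteq[u,g(u)]\supseteq I_1$. By (∗), $[y,u]$ and $I_1$ form a horseshoe. ∎

The next proof first builds a network that is correct away from a finite set, and then repairs it.

*Proof of Lemma 3.5.* Extend $f^k$ to the real line by $\phi(z):=f^k(\sigma(z)-\sigma(z-1))$. On input $z\in[-1,2]$, start the list of jumps from the state $(\sigma(z)-\sigma(z-1),\,k)$.

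Split the list into $\lambda$ groups of at most $b:=\lceil s/\lambda\rceil$ jumps. A jump tests three affine inequalities, so a group is a decision tree with at most $8^b$ leaves. Each leaf is specified by at most $3b$ affine inequalities in the state entering the group, and it applies an affine map to that state. Write each inequality as $y>0$ or $y\le0$.

Evaluated at the true state entering its group, each quantity $y$ is a function of $z$ that is affine on each of finitely many intervals, though possibly discontinuous. Choose a finite set $E\subseteq[-1,2]$ containing $-1,0,1,2$ and the breakpoints of $\phi$, such that between consecutive points of $E$ every $y$ is affine and either identically zero or nowhere zero. Let $15\eta$ be the least distance between two points of $E$, and put
$$
Z:=\{z\in[-1,2]:\operatorname{dist}(z,E)\ge\eta/3\}.
$$
By compactness there is a $\gamma>0$ such that, on $Z$, each $y$ is zero or has $|y|\ge\gamma$. Hence $\mathbf 1[y>0]=\sigma(y/\gamma)-\sigma(y/\gamma-1)$ on $Z$.

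Each group now takes two layers. The first computes these ramps and copies the state, which is nonnegative. The number $V$ of inequalities violated at a given leaf is an affine function of this layer. The second layer computes $\sigma(A-MV)$ for every leaf and each coordinate $A$ of its affine map, where $M$ bounds all the $|A|$ on $[0,1]\times[0,k]$. Summing over the leaves gives the next state. The result is a network $\psi$, with $2\lambda+1$ layers and $O(\lambda b8^b)$ nodes, that equals $\phi$ on $Z$.

For $z\in[0,1]$ and $i\in\{1,3,5\}$, form two extrapolations and an average:
$$
R_i^{\pm}:=(i+1)\,\psi(z\pm i\eta)-i\,\psi\big(z\pm(i+1)\eta\big),\qquad
R_i^0:=\frac{\psi(z-i\eta)+\psi(z+i\eta)}2 .
$$
Let $R^+$, $R^-$ and $R^0$ be the medians of the three triples. The network outputs the median of $R^+,R^-,R^0$, and it remains to show that this equals $\phi(z)$.

The window $[z-7\eta,z+7\eta]$ contains at most one point of $E$. So at most one of the twelve sample points lies outside $Z$. Within each triple, the three entries use disjoint sample points. At least two entries of each triple are therefore unchanged when $\psi$ is replaced by $\phi$, and the median of the triple lies between those two.

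On the window, $\phi$ has at most one breakpoint. It is thus convex or concave there, and affine on at least one side of $z$. In the convex case, $R^\pm\le\phi(z)\le R^0$, and at least one of $R^+,R^-$ equals $\phi(z)$. The final median is therefore $\phi(z)$. The concave case is symmetric.

A median of three numbers takes $O(1)$ nodes and layers. Twelve copies of $\psi$ and four medians give the stated bounds, since $b\le2s/\lambda$. ∎

### A.2 Deferred proofs from Section 4

*Proof of Lemma 4.3.* Partition $[0,1]$ into the points of $\bar B:=B\cup\{0,1\}$ and the open intervals between them. The *itinerary* of a point is the sequence of parts its orbit visits. The points sharing an itinerary form an interval, because $f$ is monotone on each part.

*Step 1: every itinerary is eventually periodic.* The map $f$ has no horseshoe, and cells exist at only finitely many levels. Let $n$ be the highest level at which a given orbit enters a cell. From that time on, its $f^{2^n}$-orbit is nested by Lemma 3.1. Its $f^{2^{n+1}}$-orbit is then eventually monotone by Lemma 3.2. A piecewise affine map sends eventually monotone sequences to eventually monotone sequences. So along each residue class of times modulo $2^{n+1}$, the orbit eventually stays in one part.

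*Step 2: locating breakpoints.* Let $E_j$ be the set of $x$ such that $f^j(x)\in B$ and, for all $i<j$, the point $f^i(x)$ is interior to a nonconstant piece of $f$. These sets are disjoint, $f(E_{j+1})\subseteq E_j$, and $|E_{j+1}|\le N(f)\,|E_j|$.

As long as the orbit of $x\in(0,1)$ stays interior to nonconstant pieces, the iterates of $f$ are affine and nonconstant near $x$. When this first fails, the orbit is at a breakpoint or interior to a constant piece. Therefore
$$
N(f^k)-1=\sum_{j<k}\big|\{x\in E_j: f^j(x)\text{ is a breakpoint of }f^{k-j}\}\big|. \tag{A.1}
$$
In particular, $N(f^k)>|E_{k-1}|$.

*Step 3: $|E_j|$ is bounded or $\Omega(j)$.* By Step 1, the points in the orbits of $\bar B$ have only finitely many itineraries. Let $X$ be the closure of the set of all points having one of these itineraries. Then $X$ is a finite union of compact intervals, $\bar B\subseteq X$, and $f(X)\subseteq X$.

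Let $Q_1,\dots,Q_r$ be the components of $[0,1]\setminus X$. On each of them $f$ is affine and sends the endpoints into $X$. So $f(Q_a)$ either contains $Q_b$ or is disjoint from it. Draw an edge $a\to b$ in the first case.

Distinct points of $\bigcup_jE_j$ have distinct itineraries, so $Y:=X\cap\bigcup_jE_j$ is finite. For $y\in Y$, define $j(y)$ by $y\in E_{j(y)}$. Let $V_y$ be the set of vertices $a$ such that $f$ is nonconstant on $Q_a$ and $y\in f(Q_a)$. For large $j$, the set $E_j$ is disjoint from $X$. Sorting its points by where their orbits first enter $X$ gives
$$
|E_j|=\sum_{y\in Y}\#\{\text{walks with } j-j(y)\text{ vertices that end in }V_y\}.
$$

Suppose there are two distinct simple cycles, with the second reachable from the first and some $V_y$ reachable from the second. Trading turns around one cycle for turns around the other gives $|E_j|=\Omega(j)$ along an arithmetic progression. The inequality $|E_{j+1}|\le N(f)|E_j|$ extends this to all large $j$. If there are no such cycles, then each counted walk consists of a bounded prefix, turns around at most one cycle, and a bounded suffix. In that case $|E_j|$ is bounded.

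*Step 4: cancellations.* If $|E_j|=\Omega(j)$, then Step 2 finishes the proof. So assume $|E_j|$ is bounded and $N(f^k)$ is not. By (A.1), there is a $b\in B$ that lies in $f^j(E_j)$ for infinitely many $j$, hence for all $j$, and that is a breakpoint of $f^n$ for infinitely many $n$.

Write $f^n(b\pm\varepsilon)=f^n(b)+\alpha_n^\pm\varepsilon$ for small $\varepsilon>0$. Then $b$ is a breakpoint of $f^n$ exactly when $\alpha_n^++\alpha_n^-\ne0$. The number $\alpha_{n+1}^\pm$ equals $\alpha_n^\pm$ times a one-sided slope of $f$. This slope is determined by the sign of $\alpha_n^\pm$ and the $n$th symbol of the itinerary of $b$. By Step 1, the signs and the slopes are eventually periodic, with some common period $d$.

Along each residue class modulo $d$, both $\alpha_n^+$ and $\alpha_n^-$ are therefore eventually geometric progressions with positive ratios, possibly identically zero. A sum of two such progressions vanishes identically or at most once. Hence $b$ is a breakpoint of $f^n$ for all large $n$ in some residue class. Each such $n\le k$ contributes at least one to the term $j=k-n$ of (A.1), so $N(f^k)\ge k/d-O(1)$. ∎
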